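\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}_m}
\newcommand{\Prip}{P_{\mathrm{RIP}}}

\title[The One-bit Phase Transition]{An Elementary Proof of the Phase Transition in the One-bit Johnson--Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random one-bit map records the position of a unit vector relative to $m$ random hyperplanes. Bah, Kagy and Smith found that the probability of such a map being a $\delta$-RIP on $n$ orthogonal vectors has a phase transition in $m$, of width $O(\delta^{-2}\ln\ln n)$. Their argument rests on the Stein--Chen method. We give a self-contained proof, with the same thresholds, from one induction and one telescoping sum. The printed statement has reversed inequalities and fails at some extreme values of the parameters. We correct it, and give a counterexample for each change.
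\end{abstract}

\maketitle

\section{Introduction}

In one-bit sensing, only the sign of each linear measurement is stored. The Johnson--Lindenstrauss Lemma \cite{JL} says that $O(\delta^{-2}\ln n)$ linear measurements preserve the distances among $n$ points up to a factor $1\pm\delta$. On the sphere, the same number of signs preserves geodesic distances up to an additive error $\delta$. See Jacques, Laska, Boufounos and Baraniuk \cite{JLBB} and Bilyk and Lacey \cite{BL} for results of this kind.

Bah, Kagy and Smith \cite{BKS} located the number of signs that a random map needs when the points are orthogonal. Their main theorem \cite[Theorem 6.1]{BKS} gives two explicit thresholds for $m$, and a window for the probability of success. They apply the Stein--Chen approximation \cite{AGG} to the number of distorted pairs, and estimate its mean from both sides by Stirling's formula. We know of no other proof.

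The proof here uses neither tool, and nothing deeper than Jensen's inequality. We add the points one at a time, as in the birthday problem and in the work of Perkins \cite{Per}. This gives a recursion for the probability of success, which replaces the Poisson approximation theorem, the dependency neighborhoods and the pairwise independence lemma. The probability that a single pair is distorted is then estimated by a telescoping sum.

The theorem is false as printed. It asserts success for small $m$ and failure for large $m$, and these must be reversed. Adjustments are also needed when the tolerance $\epsilon_2$ is extremely close to $0.99$, and, in the window, when $\delta$ is large. We obtain the printed thresholds for every $0<\delta<\frac12$ and every $n\ge800$, with a further condition on $n$ only if $0.9898<\epsilon_2<0.99$. We obtain the printed window for $\delta\le\frac14$, and a corrected window for all $\delta$. We do not determine the largest $\delta$ for which the printed window holds.

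Notation is fixed in \S\ref{s:background}. The recursion is solved in \S\ref{s:birthday}, and the phase transition is proved in \S\ref{s:phase}. The counterexamples, which play no part in the proof, are in \S\ref{s:examples}.

\section{Background}\label{s:background}

Throughout, $0<\delta<\frac12$, the set $\mathbf X=\{x_1,\dots,x_n\}\subset\mathbb S^{N-1}$ consists of pairwise orthogonal vectors, and $M=\binom n2$.

\subsection*{The One-Bit Map}
The Hamming cube $\mathbb H_m=\{-1,1\}^m$ has the metric $d(z,w)=\frac1m\#\{j:z_j\ne w_j\}$. For independent uniform $\theta_1,\dots,\theta_m\in\mathbb S^{N-1}$, put $\B x=(\operatorname{sgn}(x\cdot\theta_j))_{j=1}^m$. We may take $\theta_j=g_j/|g_j|$ with $g_j$ independent standard Gaussian vectors. By orthogonality the numbers $x_i\cdot g_j$ are independent standard Gaussians. So the points $Z_i=\B x_i$ are independent and uniform in $\mathbb H_m$.

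\subsection*{The Restricted Isometry Property}
The map $\B$ is a $\delta$-RIP on $\mathbf X$ if each $d(Z_i,Z_j)$ is within $\delta$ of the geodesic distance $\frac1\pi\cos^{-1}(x_i\cdot x_j)$, which is $\frac12$ for $i\ne j$. Call a pair $z,w\in\mathbb H_m$ \emph{bad} if $|d(z,w)-\frac12|>\delta$. Then the probability $\Prip(m)$ that $\B$ is a $\delta$-RIP is the probability that no pair $Z_i,Z_j$ with $i<j$ is bad. A uniform point forms a bad pair with any fixed point with probability
\[
p=\PP\bigl(|Y-\tfrac m2|>m\delta\bigr)>0,\qquad Y\sim\operatorname{Bin}(m,\tfrac12).
\]
The expected number of bad pairs is $\lambda=Mp$.

\subsection*{The Rate Function}
Let
\[
D=D(\delta)=(\tfrac12+\delta)\ln(1+2\delta)+(\tfrac12-\delta)\ln(1-2\delta).
\]
This is the quantity $\frac12\ln(1-4\delta^2)+\delta\ln\frac{1+2\delta}{1-2\delta}$ of \cite{BKS}. It increases from $D(0)=0$ to $D(\frac12)=\ln2$, and $D\ge2\delta^2$.

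\section{A Birthday Estimate in the Hamming Cube}\label{s:birthday}

We first show that $\Prip(m)$ behaves like $e^{-Mp}$. Each half of the statement needs only a one-sided bound on $p$.

\begin{theorem}\label{t:birthday}
Let $0<q\le\frac1{3n}$. Then
\[
\Prip(m)\ge e^{-Mq(1+nq)}\ \text{ if }p\le q,\qquad
\Prip(m)\le e^{-Mq(1-nq)}\ \text{ if }p\ge q.
\]
\end{theorem}

\begin{proof}
Let $A_k$ be the event that there is no bad pair among $Z_1,\dots,Z_k$, and let $P_k=\PP(A_k)$, so that $P_0=P_1=1$ and $P_n=\Prip(m)$. Fix $1\le k<n$, and let $W$ count the $i\le k$ for which $Z_i,Z_{k+1}$ is bad. Then $A_{k+1}=A_k\cap\{W=0\}$, and
\[
\EE\bigl[W\mathbf 1_{A_k}\bigr]=kpP_k,\qquad
\EE\Bigl[\tbinom W2\mathbf 1_{A_k}\Bigr]\le\tbinom k2p^2P_{k-2},
\]
the last expression being $0$ if $k=1$. For the equality, condition on $Z_1,\dots,Z_k$. For the inequality, fix $i<j\le k$ and condition on all points except $Z_i,Z_j$. Both of these form a bad pair with $Z_{k+1}$ with probability $p^2$, while $A_k$ requires that the other $k-2$ points contain no bad pair.

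Suppose $p\le q$. Since $\mathbf 1_{W=0}\ge1-W$, and $1-x\ge e^{-x-x^2}$ on $[0,\frac13]$,
\[
P_{k+1}\ge(1-kq)P_k\ge e^{-kq(1+nq)}P_k.
\]
Multiplying over $k$ gives the first bound.

Suppose $p\ge q$. With $s=q/p$ we have $\mathbf 1_{W=0}\le(1-s)^W\le1-sW+s^2\binom W2$, so
\[
P_{k+1}\le(1-kq)P_k+\tbinom k2q^2P_{k-2}.
\]
Put $Q_k=\exp\bigl(-\binom k2q(1-nq)\bigr)$. Then $Q_0=Q_1=1$, and $Q_{k-2}\le e^{2/3}Q_k\le2Q_k$ for $2\le k<n$. If $P_j\le Q_j$ for all $j\le k$, it follows that
\[
P_{k+1}\le(1-kq+k^2q^2)Q_k\le e^{-kq(1-nq)}Q_k=Q_{k+1}.
\]
By induction $P_n\le Q_n$.
\end{proof}

\section{A Phase Transition for Orthogonal Vectors}\label{s:phase}

The following are exactly the quantities of \cite[Theorem 6.1]{BKS}, in shorter notation. Write $t(\epsilon)=\ln\frac1{1-\epsilon}$, and set
\begin{align*}
c_1&=\frac{e^{-1/6}}{\sqrt{2\pi}}=0.3376\ldots,&
c_2&=\frac{e^{1/12}}{\sqrt{2\pi}}=0.4336\ldots,\\
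t_1&=t(\epsilon_1/1.01),& t_2&=t(\epsilon_2/0.99),\\
L_1&=\ln(c_1M/t_1),& L_2&=\ln(c_2M/t_2),\\
\lambda_1&=c_1Mm^{-1/2}e^{-mD},& \lambda_2&=c_2Mm^{1/2}e^{-mD},
\end{align*}
and $\eta=M(4n-7)p^2$. We also put $\kappa=\sqrt{2-4\delta}$.

\begin{theorem}\label{t:main}
Let $0<\delta<\frac12$, $0<\epsilon_2<\epsilon_1<0.99$ and $n\ge800$.
\begin{enumerate}
\item[(a)] If $m\le(L_1-\ln L_1)/D$, then $\Prip(m)<1-\epsilon_1$.
\item[(b)] If $m\ge(L_2+\ln L_2)/D$, then $\Prip(m)>1-\epsilon_2$. In the case $\epsilon_2>0.9898$, we assume here that $n$ is large enough that $L_2\ge4.8\,t_2/t(\epsilon_2)$.
\item[(c)] If $\delta\le\frac14$, then for every $m$,
\begin{equation}\label{e:window}
e^{-\lambda_2}-\eta\le\Prip(m)\le e^{-\lambda_1}+\eta.
\end{equation}
For every $\delta$ and every $m\ge22$, we have $p\le c_2\sqrt m\,e^{-mD}$, and \eqref{e:window} holds with $\kappa\lambda_1$ in place of $\lambda_1$.
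\end{enumerate}
\end{theorem}

After Theorem \ref{t:birthday}, what remains is to compare $p$ with $e^{-mD}$. The third bound below loses only a logarithm of $p$, uniformly in $\delta$ and $m$. It accounts for the term $\ln L_1$ in (a).

\begin{lemma}\label{l:tail}
For every $m\ge1$,
\[
\textup{(i)}\ \ p\le2e^{-mD},\qquad
\textup{(ii)}\ \ p\ge\frac{\kappa}{e\sqrt m}\,e^{-mD},\qquad
\textup{(iii)}\ \ \frac{ep}2\log_2\frac{2e}p\ge e^{-mD}.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil(\frac12-\delta)m\rceil\ge1$, so that $\PP(Y<r)=p/2$ by symmetry. By the binomial theorem, with $0^0=1$,
\begin{equation}\label{e:one}
\EE\bigl[(1+u)^{m-Y}(1-u)^Y\bigr]=1,\qquad 0\le u\le1.
\end{equation}
For $u=2\delta$ the integrand is at least $e^{mD}$ on $\{Y<r\}$. This gives (i).

If $r>m/2$, then $r=(m+1)/2$ and $p=1$, so (ii) and (iii) are trivial. Assume $r\le m/2$. The numbers $a_k=k!\,(e/k)^k$ satisfy $a_1=e$ and
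\[
1\le\frac{a_{k+1}}{a_k}=\frac e{(1+1/k)^k}\le\sqrt{1+1/k}.
\]
Hence they increase, and $a_k\le e\sqrt k$. So for $1\le j\le m/2$,
\begin{equation}\label{e:term}
2^{-m}\binom mj=\frac{a_m}{a_ja_{m-j}}\,e^{-mD(1/2-j/m)}\ge\frac{e^{-mD(1/2-j/m)}}{e\sqrt j}.
\end{equation}
Let $\mu=\EE[m-2Y\mid Y<r]$. The terms $(m-2j)\binom mj=(j+1)\binom m{j+1}-j\binom mj$ telescope when summed over $j<r$. Since $0\le\frac12-\frac rm\le\delta$, we get from \eqref{e:term}
\begin{equation}\label{e:telescope}
\frac p2\,\mu=r\,2^{-m}\binom mr\ge\frac{\sqrt r}e\,e^{-mD}.
\end{equation}
Now (ii) follows from $\mu\le m$ and $2\sqrt r\ge\kappa\sqrt m$.

For (iii), take $u=1/\sqrt r$ in \eqref{e:one}. As $1+u\ge2^u$ and $(1-\frac1r)^{r-1}\ge e^{-1}$, on $\{Y<r\}$ the integrand is
\[
(1+u)^{m-2Y}(1-\tfrac1r)^Y\ge e^{-1}2^{u(m-2Y)}.
\]
Jensen's inequality gives $1\ge\frac p{2e}2^{u\mu}$, that is, $\mu\le\sqrt r\log_2\frac{2e}p$. Insert this in \eqref{e:telescope}.
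\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\textbf{The Window.} We have
\begin{equation}\label{e:poisson}
|\Prip(m)-e^{-\lambda}|\le\eta.
\end{equation}
Indeed, if $np\le\frac13$, Theorem \ref{t:birthday} with $q=p$ bounds the left side by $Mnp^2\le\eta$. Otherwise $\eta>(n-1)(4n-7)/(18n)>1$.

By (ii) and $c_1<1/e$, we have $\lambda\ge\kappa\lambda_1$. If $m\ge22$, then $c_2\sqrt m>2$, so (i) gives $p\le c_2\sqrt m\,e^{-mD}$ and $\lambda\le\lambda_2$. Since $\kappa\ge1$ for $\delta\le\frac14$, this proves (c) when $m\ge22$. If $m\le21$ and $\delta\le\frac14$, then $D<0.14$, and (ii) gives $p>e^{-4}/5$. In that case $\eta>10^9p^2>1$, and \eqref{e:window} is trivial.

\medskip\noindent\textbf{Solving For $m$.} For $0<\epsilon<0.99$ we have $t(\epsilon)<4.61$, and
\begin{equation}\label{e:criterion}
\begin{aligned}
\lambda\ge1.02\,t(\epsilon)&\ \Longrightarrow\ \Prip(m)<1-\epsilon,\\
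\lambda\le0.98\,t(\epsilon)&\ \Longrightarrow\ \Prip(m)>1-\epsilon.
\end{aligned}
\end{equation}
This is Theorem \ref{t:birthday} with $Mq=1.02\,t(\epsilon)$ or $Mq=0.98\,t(\epsilon)$. In both cases $nq=2Mq/(n-1)<0.012$, and $0.98\cdot1.012<1<1.02\cdot0.988$.

(a) Since $M\ge319600$ and $t_1<4$, we have $L_1>10.2$. The hypothesis says that $e^{-mD}\ge L_1e^{-L_1}$. The left side of (iii) increases with $p$, so $p\le0.406e^{-L_1}$ would give
\[
L_1\le\frac{0.203e}{\ln2}\Bigl(L_1+\ln\frac e{0.203}\Bigr)<0.7961\,(L_1+2.6),
\]
and hence $L_1<10.2$. Therefore $p>0.406e^{-L_1}$, and $\lambda>0.406\,t_1/c_1>1.2\,t_1$. Next, $1-\epsilon/1.01\le(1-\epsilon)^{0.85}$ on $[0,0.99]$, because this holds at both endpoints and the right side is concave. So $t_1\ge0.85\,t(\epsilon_1)$ and $\lambda>1.02\,t(\epsilon_1)$. Apply \eqref{e:criterion}.

(b) If $\epsilon_2\le0.9898$, then $(1-\epsilon_2)^2\le1-\epsilon_2/0.99$, so $t_2\le2t(\epsilon_2)<9.22$ and $L_2>9.6$. Thus $L_2\ge4.8\,t_2/t(\epsilon_2)$ in all cases. By (i),
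\[
\lambda\le\frac{2Me^{-L_2}}{L_2}=\frac{2t_2}{c_2L_2}\le\frac{2\,t(\epsilon_2)}{4.8\,c_2}<0.98\,t(\epsilon_2).
\]
Apply \eqref{e:criterion} once more.
\end{proof}

\section{A Comparison With the Printed Statement}\label{s:examples}

Theorem \ref{t:main} departs from \cite[Theorem 6.1]{BKS} in four places, and the printed statement fails at each of them. We use two facts: $\Prip(1)=0$, and $p=2^{1-m}$ whenever $\delta\ge\frac12-\frac1m$.

\subsection*{The Direction of the Inequalities}
The printed conclusions are $\Prip(m)>1-\epsilon_1$ in (a) and $\Prip(m)<1-\epsilon_2$ in (b). The first fails at $m=1$. The second fails for large $m$, since $1-\Prip(m)\le\lambda\le n^2e^{-2\delta^2m}$ by (i). (This inequality also gives the one-bit Johnson--Lindenstrauss Lemma in the form \cite[Theorem 5.1]{BKS}.) One could instead repair the statement by exchanging its two ranges of $m$. That version also follows from Theorem \ref{t:main}, because $\epsilon_2<\epsilon_1$.

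\subsection*{The Condition in (b)}
For fixed $n$, we have $L_2\to-\infty$ as $\epsilon_2\uparrow0.99$. So some $\epsilon_2<0.99$ gives $L_2=\frac12$. The threshold in (b) is then negative, and the conclusion fails at $m=1$.

\subsection*{The Factor $\kappa$}
Let $m\to\infty$ through even integers, with $n=2^{m/2}$ and $\delta=\frac12-\frac1m$. Then $\lambda\to1$ and $\eta\to0$, so $\Prip(m)\to e^{-1}$ by \eqref{e:poisson}. But $e^{-mD}\sim em2^{-m}$, so $\lambda_1\to\infty$, and the right side of \eqref{e:window} tends to $0$. In this example $\kappa\lambda_1\to ec_1=0.917\ldots$, so $\kappa$ cannot be replaced by $1.1\kappa$.

The cause is that the computation in \cite{BKS} treats $m/2+m\delta$ as an integer at which the RIP fails. If $\lambda_1$ is evaluated at the smallest deviation that does violate the RIP, namely $\delta'=\frac12-\frac{r-1}m$, then the printed upper bound holds for all $\delta$ and $m$, with no extra factor. This follows from \eqref{e:poisson} and
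\[
p\ge2^{1-m}\binom m{r-1}\ge c_1m^{-1/2}e^{-mD(\delta')},
\]
which is clear for $r=1$ and is a consequence of \eqref{e:term} for $r\ge2$.

\subsection*{The Condition $m\ge22$}
Take $n=800$ and $m=21$, and let $\delta\uparrow\frac12$. Then $p=2^{-20}$, $\lambda=0.30479\ldots$, $\eta<0.00093$ and $\lambda_2\to0.30282\ldots$. The left side of \eqref{e:window} eventually exceeds $0.7377$, while Theorem \ref{t:birthday} with $q=p$ gives $\Prip(21)<0.7375$. Since $\lambda>\lambda_2$, the printed bound on $p$ fails here as well.

\section{Acknowledgments}

The phase transition, its thresholds and the analogy with the birthday problem are due to Bah, Kagy and Smith \cite{BKS}. Adding one point at a time, with two terms of inclusion--exclusion and a comparison with $k-2$ points, is the method Perkins uses for hard spheres \cite[proof of Theorem 1]{Per}. The parameter $s$ in \S\ref{s:birthday} imitates the random sampling in the proof of the extended Janson inequality \cite[Chapter 8]{AS}.

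Lemma \ref{l:tail}(i) is Chernoff's bound with its usual proof, and \eqref{e:term} is a standard weak form of Stirling's estimate. The identity in \eqref{e:telescope} goes back to de Moivre; see \cite{DZ}. Lower bounds for binomial tails through the conditional mean of the tail appear in \cite{PR,Pel,ZLH}, and \cite{ZLH} obtains sharper bounds than ours by a longer argument. Our bound on $\mu$ is a variant of the level-1 inequality for Boolean functions \cite[Chapter 5]{OD}.

\end{document}
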